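# Adjacent Leaders Accelerate Decentralized SGD on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the speed at which progress spreads through a decentralized training network. Under gossip averaging with spectral gap $g$, the worst of $m$ workers can need order $1/g$ rounds to catch up with the average. Adjacent Leader Decentralized SGD (AL-DSGD) moves a fixed weight $\omega$ to the best neighbor. We determine how this changes the dependence on $g$ when the workers share a convex loss.

If $\omega>3-2\sqrt2\approx0.172$, then on every graph the worst worker catches up to accuracy $\epsilon$ in $O(g^{-1/2}\log(m/\epsilon))$ rounds. This is the gap dependence of Chebyshev acceleration, obtained with nonnegative weights, no momentum and no knowledge of the spectrum. Below the threshold the exponent is an explicit number $\theta(\omega)\in(1/2,1)$. Both exponents are optimal for every rule of choosing leaders, already on regular graphs of bounded degree.

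We also prove accelerated convergence rates for workers of unequal strength. Finally, a random walk steered with probability $\omega>3-2\sqrt2$ hits any set, and mixes, quadratically faster than the unsteered walk, up to a logarithm.

## 1 Introduction

Decentralized SGD replaces the parameter server by averaging among neighbors. Its basic form is D-PSGD [2], and MATCHA [3] runs it on random subgraphs. The usual analyses measure the network by the spectral gap $g$ of the mixing matrix [4], and finer ones use the whole spectrum [5, 6]. All of them treat the weights as independent of how well the workers are doing. A worker that falls behind is repaired by diffusion, which can take order $1/g$ rounds.

The standard remedy is polynomial acceleration, which replaces $1/g$ by $1/\sqrt g$ [7, 8]. It needs memory, signed coefficients and information about the spectrum. Some such device is necessary for exact averaging: smooth memoryless updates need order $m^2$ rounds on a path [9].

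Leader methods take another route. LSGD [10] pulls every worker toward the best one. AL-DSGD, proposed by He, Wang and Choromanska [1], pulls each worker toward its best neighbor. Its authors observed that poorly connected workers lag behind and that their method reduces the lag. The rates stated in [1, 10] only match those of the baselines. Moreover, the analysis in [1] takes $\omega=O(m^{-1/2})$ and requires $\|\mathbb E[\widetilde W\widetilde W^\top]\|<1$, which fails for stochastic matrices, so we do not use it.

***How much does a leader help?*** We show that the catch-up time is $g^{-\max\{1/2,\theta(\omega)\}+o(1)}\log m$ in the worst case, where

$$\theta(\omega)=\sup_{t>1}\ \frac{1}{\log t}\,\log\frac{(1-\omega)t}{1+\omega t}. \tag{1}$$

The upper bound holds on every graph (Theorem 2), and no leader rule has a better exponent (Theorem 5).

| $\omega$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 | $\ge 3-2\sqrt2$ |
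|---|---|---|---|---|---|---|
| exponent of $1/g$ | 1 | 0.96 | 0.83 | 0.68 | 0.55 | 0.5 |

If the mixing matrix keeps half of each worker's weight on itself, the threshold falls to about $0.094$. The experiments of [1] use the best-neighbor weight $0.1$.

***What does this mean for training?*** Suppose that only some workers make progress. Above the threshold, the convergence time of AL-DSGD is at most the geometric mean of two times, up to a logarithm. One is the time of D-PSGD on the same network, and the other is the time of one such worker training alone (Theorem 4). Simply copying the best neighbor, $\omega=1$, is fast for a trivial reason, but it gives up averaging altogether. The question is how little weight suffices.

***What else follows?*** The leader update is the dynamic programming operator of the biased random walk of Azar, Broder, Karlin, Linial and Phillips [11]. In this walk a controller picks the next step with probability $\omega$. Haslegrave, Sauerwald and Sylvester [12] compared this operator with a power mean. They bounded the steered hitting time of a vertex $v$ by $16\,\pi(v)^{\omega-1}t_{\rm mix}$, which is linear in the mixing time. Later work concentrates on cover times [13, 14, 15]. We obtain the optimal power of the relaxation time, and of the unsteered hitting time (Corollary 6).

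Section 2 fixes notation, Section 3 gives the motivating examples, and Section 4 describes the algorithm. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Distributed Optimization Framework

There are $m\ge2$ workers. They minimize a common loss $F(x)=\mathbb E_\xi[l(x;\xi)]$ with minimum value $F^*$. This models evenly shuffled data, as in the experiments of [1]. At iteration $k$, worker $i$ moves from $x_{k,i}$ to $x_{k+\frac12,i}$ by a local step and then communicates. Different workers may use different local optimizers.

### 2.2 Decentralized SGD (D-PSGD)

D-PSGD sets $x_{k+1,i}=\sum_jW_{ij}x_{k+\frac12,j}$. We assume that $W$ is stochastic, irreducible and reversible. That is, $c_{ij}:=\pi_iW_{ij}=\pi_jW_{ji}$ for a probability vector $\pi$. Let $\bar m=1/\min_i\pi_i$. For the usual symmetric matrices, $\pi$ is uniform and $\bar m=m$.

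The neighborhood of $i$ is $\mathcal N_i=\{i\}\cup\{j:W_{ij}>0\}$. Operations on vectors $f\in\mathbb R^m$ act entrywise, and

$$\pi(f)=\sum_i\pi_if_i,\qquad \|f\|_q=\pi(|f|^q)^{1/q},\qquad \mathcal E(f)=\sum_{\{i,j\}}c_{ij}(f_i-f_j)^2 .$$

The last sum runs over unordered pairs of distinct workers. The spectral gap is $g=1-\lambda_2(W)\in(0,2]$, so $\mathcal E(f)\ge g\operatorname{Var}_\pi(f)$. The matrix $W$ is a contraction in every norm $\|\cdot\|_q$.

## 3 Motivations

### 3.1 D-PSGD and the Slowest Worker

Take a linear loss and no local steps. If the initial losses form a second eigenvector of $W$, their deviation from the mean is multiplied by $1-g$ in each round. So the time scale $1/g$ occurs on every graph.

Next, let the workers have different strengths $a_i\in[0,\frac12]$. Take $F(x)=x^2$, $x_{0,i}=1$ and $x_{k+\frac12,i}=\sqrt{1-a_i}\,x_{k,i}$. Define

$$\Lambda(a)=\min_{\|f\|_2=1}\big\{\mathcal E(f)+\pi(af^2)\big\}\le\pi(a).$$

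The iteration matrix is $W\operatorname{diag}(\sqrt{1-a})$. Its top eigenvalue is $\max_f\pi(f\,Wf)/\pi(f^2/\sqrt{1-a})$. This is at least $1-\Lambda(a)$, because $(1-a_i)^{-1/2}\le1+a_i$. Hence D-PSGD satisfies

$$\max_iF(x_{k,i})\ge(1-\Lambda(a))^{2k}. \tag{2}$$

Even all-to-all averaging advances only at the mean strength $\pi(a)$.

### 3.2 Two Kinds of Bottleneck

On a ring, a pull toward the better neighbor turns diffusion into transport. The time should drop from $m^2$ to $m$, that is, from $1/g$ to $1/\sqrt g$.

Now join two trees of depth $J$ and branching ratio $t$ at their roots, so that $1/g\approx t^J$. Averaging gives a worker's children $t$ times the weight of its parent. Choosing the parent as leader lowers this ratio to $\varrho=(1-\omega)t/(1+\omega t)$. The time should drop from $t^J$ to $\varrho^J$, which suggests (1).

We prove that no graph has a worse exponent than these two families.

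## 4 Proposed Method

We analyze the best-neighbor part of AL-DSGD. We omit the maximum-degree term and the corrective force of [1], and we average after the local step, as D-PSGD does.

**Algorithm 1.** Given $W$, a weight $\omega\in(0,1)$ and arbitrary initial models, repeat for $k=0,1,\dots$:

1. Worker $i$ takes its local step, computes a scalar $y_{k,i}$, and sends $(x_{k+\frac12,i},y_{k,i})$ to its neighbors.
2. It picks a leader $\ell(i)\in\arg\min_{j\in\mathcal N_i}y_{k,j}$.
3. It sets $x_{k+1,i}=(1-\omega)\sum_jW_{ij}x_{k+\frac12,j}+\omega\,x_{k+\frac12,\ell(i)}$.

***The Loss Rule:*** Take $y_{k,i}=F(x_{k+\frac12,i})$. Define the operator

$$(Tu)_i=(1-\omega)(Wu)_i+\omega\min_{j\in\mathcal N_i}u_j .$$

For convex $F$, Jensen's inequality gives

$$F(x_{k+1,i})\le (Ty_k)_i . \tag{3}$$

This is our only use of convexity under the loss rule. For non-convex $F$, a worker can enforce (3) by adopting its leader's model whenever the average violates it.

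***The Counter Rule:*** Suppose each worker knows its own strength $a_i$ (see Assumption 3). Then no loss has to be evaluated. Worker $i$ keeps a counter with $z_{0,i}=1$ and reports $y_{k,i}=(1-a_i)z_{k,i}$. It averages the reports with the weights of step 3, so

$$z_{k+1}=T((1-a)z_k). \tag{4}$$

***The Dynamic Communication Graph:*** Suppose symmetric mixing matrices are drawn independently at each iteration, as in MATCHA. Let their mean be $W$, and let each link of $W$ be present with probability at least $p$. For a fixed vector $u$, the expected update is at most

$$(1-\omega)Wu+\omega(1-p)u+\omega p\min_{\mathcal N_i}u .$$

This is $T$ with leader weight $p\omega$ and matrix $[(1-\omega)W+\omega(1-p)I]/(1-p\omega)$, whose gap is at least $(1-\omega)g$. Our upper bounds for the loss rule therefore apply, in expectation, with these parameters.

## 5 Theoretical analysis

Section 5.1 bounds the powers of $T$, and Section 5.2 gives the convergence rate. Section 5.3 proves optimality, and Section 5.4 treats random walks.

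### 5.1 The averaging operator

The operator $T$ is monotone, concave and positively homogeneous, hence superadditive. It commutes with adding constants, and $Tu\le Wu$.

Fix $\nu\in(0,1]$ with $W_{ii}\ge1-\nu$ for all $i$; the choice $\nu=1$ is always allowed. What matters is the *leader share*

$$\beta=\frac{\omega}{\omega+(1-\omega)\nu},$$

which equals $\omega$ when $\nu=1$. Call $q>1$ *admissible* if $1/q>\theta(\beta)$. Appendix A shows that $x\in(0,1)$ exceeds $\theta(\beta)$ exactly when

$$(1-\beta)\,x^x(1-x)^{1-x}<\beta^{1-x}. \tag{5}$$

Thus $\theta(\beta)<1$ for every $\beta>0$, and $q=2$ is admissible exactly when $\beta>3-2\sqrt2$. Put

$$\kappa_q=\max_{r\ge1}\frac{r^{q-1}-1}{1+r^q},\qquad \delta_q=\omega-(1-\omega)\nu\kappa_q,\qquad C_q=\max\{1,\tfrac q2\}\Big(\frac2g\Big)^{\max\{1/q,\,1/2\}}.$$

For example, $\kappa_2=(\sqrt2-1)/2$. The *slope* of a vector $u$ is $s(u)_i=u_i-\min_{j\in\mathcal N_i}u_j\ge0$.

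**Lemma 1.** *If $q$ is admissible, then $\delta_q>0$, and every $u\in\mathbb R^m$ satisfies*

$$\delta_q\,\|s(u)\|_q\le\|(u-Tu)_+\|_q .$$

For linear gossip, $\|u-Wu\|_2$ can be as small as $\sqrt{g\,\mathcal E(u)}$. Lemma 1 says that the leader term removes this loss on every graph. It is a discrete analogue of maximal regularity estimates for viscous Hamilton–Jacobi equations [16].

**Theorem 2.** *Let $q\in(1,2]$ be admissible, and let $\eta_0=10^{-5}(q-1)\,\omega\,\delta_q\,(g/2)^{1/q}$. For every $h\in\mathbb R^m$ and $k\ge0$,*

$$\max_i\,(T^kh)_i\le\pi(h)+2\,\bar m^{1/q}e^{-\eta_0k}\,\|h-\pi(h)\|_q .$$

To apply this, use the loss rule and let $e_{k,i}=\mathbb EF(x_{k,i})$. Suppose each local step raises the expected loss by at most $b\geq 0$. For SGD on an $L$-smooth loss with step size $\gamma\le1/L$ and variance $\sigma^2$, one can take $b=L\gamma^2\sigma^2/2$. By (3) and concavity, $e_{k+1}\le Te_k+b$. Therefore

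$$\max_ie_{k+n,i}\le\pi(e_k)+2\bar m\,e^{-\eta_0n}\big(\max_ie_{k,i}-\min_ie_{k,i}\big)+nb .$$

So the worst worker trails the average worker by $O(g^{-1/q}\log(\bar m/\epsilon))$ rounds, up to the noise accumulated in those rounds. If the chosen leader misses the best loss by $\zeta$ in expectation, replace $b$ by $b+\omega\zeta$.

### 5.2 Convergence guarantee

**Assumption 3.** *The loss $F$ is convex. There are a level $F^\circ$ and strengths $a\in[0,1]^m$, not all zero, such that, conditionally on the past,*

$$\mathbb E\big[F(x_{k+\frac12,i})\big]-F^\circ\le(1-a_i)\big(F(x_{k,i})-F^\circ\big).$$

The standard example is SGD on a $\mu$-strongly convex, $L$-smooth loss. Let the step sizes be $\gamma_i\le\gamma\le1/L$, and let the gradient noise be independent and unbiased with variance at most $\sigma^2$. Then $a_i=\mu\gamma_i$ and $F^\circ=F^*+L\gamma\sigma^2/(2\mu)$. An idle worker has $a_i=0$.

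**Theorem 4.** *Let Assumption 3 hold and let $q$ be admissible. Take*

$$\chi=\big\|\min\{a,1/C_q\}\big\|_q\qquad\text{or, if } q\le2,\qquad\chi=\Lambda(a^q)^{1/q}.$$

*Put $\eta=\delta_q\chi/8$. The sequence (4) satisfies $\|z_k\|_q\le(1-\eta)^k/\eta$. Under either rule,*

$$\max_i\mathbb EF(x_{k,i})-F^\circ\le\frac{\bar m^{1/q}}{\eta}(1-\eta)^k\,\Delta,\qquad \Delta=\max_i\big(F(x_{0,i})-F^\circ\big)_+ .$$

*In the SGD example with the counter rule, one may take $F^\circ=F^*+wL\gamma\sigma^2/(2\mu)$, where $w=\omega+(1-\omega)\max_{i,j}W_{ij}$.*

The first choice of $\chi$ shows that the network runs at an $\ell_q$ mean of the strengths, capped at a fractional power of $g$. With one strong worker on an expander, each constant-factor gain asymptotically takes $O(m^{1/q})$ rounds. All-to-all averaging needs order $m$ rounds, by (2).

The second choice compares the two methods on each instance. Let the workers in a set $S$ have strength $\alpha\le\frac12$ and let the others be idle. Then $\Lambda(a^2)\ge\alpha\Lambda(a)$. So for $\beta>3-2\sqrt2$,

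$$\eta\ge\tfrac18\,\delta_2\sqrt{\alpha\,\Lambda(a)},$$

while (2) limits D-PSGD to a rate of order $\Lambda(a)$. The factor $w$ in the theorem shows why one wants $\omega$ small: the remaining averaging still lowers the noise floor.

### 5.3 Lower bound

**Theorem 5.** *Fix $\omega\in(0,1)$, $\nu\in(0,1]$ and $0<\vartheta<\max\{\frac12,\theta(\beta)\}$. There is a sequence of regular graphs of one fixed degree, each with a set $S$ of half of the workers, with the following properties.*

*Let $P$ give equal weight to each adjacent worker, and let $W=(1-\nu)I+\nu P$. Then $g\to0$ and $\log m=O(\log(1/g))$.*

*Take $F(x)=x^2$, with $x_{0,i}=0$ on $S$ and $x_{0,i}=1$ elsewhere. Let the workers outside $S$ be idle, and let those in $S$ either be idle or jump to the minimizer at each step. However the leaders $\ell(i)\in\mathcal N_i$ are chosen,*

$$\max_iF(x_{k,i})\ge0.9\qquad\text{for all }k\le g^{-\vartheta}.$$

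The initial mean loss is $1/2$. So the exponent of $g$ is optimal in both Theorem 2 and Theorem 4. In particular, for $\beta<3-2\sqrt2$ no leader rule gives square-root acceleration on all graphs.

### 5.4 Steered random walks

Consider a walk that follows $W$ with probability $1-\omega$, and otherwise moves to a vertex of $\mathcal N_i$ chosen by a controller. For a nonempty proper subset $S$, let $H(S)$ be the largest expected hitting time of $S$ for the unsteered walk.

**Corollary 6.** *Let $q\in(1,2]$ be admissible. The constants below depend only on $\omega$, $\nu$ and $q$.*

*(a) From any start, the controller can hit $S$ in expected time $O\big(H(S)^{1/q}\log(\bar mH(S))\big)$. It never needs to choose the current vertex.*

*(b) From any given start, the controller can bring the law of the walk within $\epsilon$ of $\pi$ in total variation in $O\big(g^{-1/q}\log(\bar m/\epsilon)\big)$ steps.*

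*In neither part can $1/q$ be replaced by a number smaller than $\max\{\frac12,\theta(\beta)\}$.*

For simple random walk $\beta=\omega$, and part (a) is a statement about the model of [11]. Part (b) gives the kind of quadratic gain sought by lifting [17], here on every graph and without enlarging the state space.

## 6 Conclusions

A constant weight on the best neighbor changes the power of the spectral gap that governs the slowest worker. The power is $\max\{1/2,\theta(\beta)\}$, and full square-root acceleration begins at leader share $3-2\sqrt2$.

The guarantee is one-sided. Workers become at least as good as the average worker, but they do not compute the average model. We therefore make no claim about heterogeneous objectives or about a linear speedup in $m$. The maximum-degree leader and the deterministic cycling of graphs used in [1] also remain to be analyzed.

## References

[1] H. He, J. Wang, A. Choromanska. Adjacent leader decentralized stochastic gradient descent. arXiv:2405.11389, 2024.

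[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[3] J. Wang, A. K. Sahu, Z. Yang, G. Joshi, S. Kar. MATCHA: Speeding up decentralized SGD via matching decomposition sampling. Indian Control Conference, 2019.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[5] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

[6] Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[8] R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531, 2018.

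[9] A. Olshevsky, J. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. IEEE Trans. Automatic Control, 2011.

[10] Y. Teng, W. Gao, F. Chalus, A. Choromanska, D. Goldfarb, A. Weller. Leader stochastic gradient descent for distributed training of deep learning models. NeurIPS, 2019.

[11] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. Combinatorica, 1996.

[12] J. Haslegrave, T. Sauerwald, J. Sylvester. Time dependent biased random walks. arXiv:2006.02475, 2020.

[13] S. Olesker-Taylor, T. Sauerwald, J. Sylvester. Time-biased random walks and robustness of expanders. arXiv:2412.13109, 2024.

[14] B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.

[15] N. Tung, R. Ueltzen. On efficient graph covers and steered random walks. arXiv:2607.25016, 2026.

[16] M. Cirant, A. Goffi. On the problem of maximal $L^q$-regularity for viscous Hamilton–Jacobi equations. Arch. Ration. Mech. Anal., 2021.

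[17] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.

[18] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[19] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin., 1988.

## A Proof for Lemma 1

**(1) The exponent.** Let $x=1/q$. The quotient in (1), with $\beta$ in place of $\omega$, is continuous in $t$. It tends to $-\infty$ as $t\downarrow1$ and to $0$ as $t\to\infty$. Hence $x>\theta(\beta)$ exactly when the quotient is below $x$ for all $t>1$. Equivalently,

$$(1-\beta)t^{1-x}<1+\beta t\qquad\text{for all }t>0, \tag{6}$$

since (6) is automatic for $t\le1$.

The function $t^{x-1}+\beta t^x$ attains its minimum $\beta^{1-x}x^{-x}(1-x)^{x-1}$ at $t=(1-x)/(\beta x)$. So (6) is equivalent to (5). Inequality (5) holds for $x$ near $1$. At $x=\frac12$ it reads $1-\beta<2\sqrt\beta$, that is, $\beta>3-2\sqrt2$.

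Substituting $t=r^q$ in (6) gives $(1-\beta)(r^{q-1}-1)<\beta(1+r^q)$. The maximum defining $\kappa_q$ is attained, so $(1-\beta)\kappa_q<\beta$. This is the inequality $\delta_q>0$.

**(2) The estimate.** Write $s=s(u)$. Then $u-Tu=\omega s+(1-\omega)(I-W)u$. By reversibility,

$$\pi\big(s^{q-1}(I-W)u\big)=\sum_{\{i,j\}}c_{ij}\,(s_i^{q-1}-s_j^{q-1})(u_i-u_j).$$

Consider a pair with $c_{ij}>0$, labeled so that $u_i\ge u_j$. Then $0\le u_i-u_j\le s_i$. If $s_i\ge s_j$, its term is nonnegative. Otherwise, by the definition of $\kappa_q$,

$$(s_i^{q-1}-s_j^{q-1})(u_i-u_j)\ge-s_i(s_j^{q-1}-s_i^{q-1})\ge-\kappa_q(s_i^q+s_j^q).$$

Moreover,

$$\sum_{\{i,j\}}c_{ij}(s_i^q+s_j^q)=\sum_i\pi_i(1-W_{ii})s_i^q\le\nu\|s\|_q^q .$$

Combining these facts with Hölder's inequality gives

$$\delta_q\|s\|_q^q\le\pi\big(s^{q-1}(u-Tu)\big)\le\|s\|_q^{q-1}\|(u-Tu)_+\|_q .\qquad\blacksquare$$

## B Proof for Theorem 2

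We use three lemmas, proved in B.1–B.3. From here on, $\|\cdot\|$ means $\|\cdot\|_q$.

**Lemma 7.** *For $q>1$, any $u$, and any $\pi$-median $M$ of $u$, we have $\|u-M\|\le C_q\|s(u)\|$. If $q\le2$ and $u\ge0$, then also $\mathcal E(u^{q/2})\le\|s(u)\|^q$.*

**Lemma 8.** *There are matrices $Q_k$, each a convex combination of powers of $W$, such that for all $h$,*

$$T^kh\le Q_kh\qquad\text{and}\qquad\|Q_{k+1}h-Q_kh\|\le\frac{2\|h\|}{\omega(k+2)}.$$

For $h$ with $\pi(h)\le0$, define

$$\mathcal K(h)=\{f:\ f\ge h,\ \pi(f)=0\},\qquad V(h)=\min_{f\in\mathcal K(h)}\|f\| .$$

**Lemma 9.** *The minimizer $\Pi h$ is unique. It equals $\max\{h,c\}$ for any constant $c$ with $\pi(\max\{h,c\})=0$, and such a constant exists. Moreover, $V$ is monotone and $V(Th)\le V(h)$.*

We also use the uniform convexity inequality [18]. For $1<q\le2$,

$$\Big\|\frac{f+f'}2\Big\|^2+(q-1)\Big\|\frac{f-f'}2\Big\|^2\le\frac{\|f\|^2+\|f'\|^2}2 . \tag{7}$$

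Put $\tau=C_q/\delta_q\ge1$, $N=\lceil\tau\rceil$ and $n=\lceil33N/\omega\rceil\le67\tau/\omega$. We claim that whenever $\pi(h)\le0$,

$$V(T^nh)^2\le\Big(1-\frac{q-1}{512}\Big)V(h)^2 . \tag{8}$$

By monotonicity we may replace $h$ by $\Pi h$. The case $\Pi h=0$ is trivial, so assume $\pi(h)=0$ and $\|h\|=1$. Let $h_k=T^kh$ and $\varepsilon=1/16$. Suppose that (8) fails. Then $V(h_k)^2>1-(q-1)/512$ for all $k\le n$.

**(1) The projections barely move.** Both $\Pi h_k$ and $Q_kh$ lie in the convex set $\mathcal K(h_k)$, and $\|Q_kh\|\le1$. Their midpoint has norm at least $V(h_k)$. So (7) gives, for $k\le n$,

$$\|\Pi h_k-Q_kh\|^2\le\frac{2(1-V(h_k)^2)}{q-1}\le\varepsilon^2 .$$

For $n-N\le k\le n$, Lemma 8 gives $\|Q_kh-Q_nh\|\le2N/(\omega(n-N))\le\varepsilon$. Hence $\|\Pi h_k-\Pi h_n\|\le3\varepsilon$ in this window.

**(2) A common truncation.** Write $\Pi h_n=\max\{h_n,c\}$ and set $v_k=\max\{h_k,c\}$. Monotonicity of $T$ gives $Tv_k\ge v_{k+1}$. Since $T\le W$, it follows that $\pi(v_k)\ge\pi(v_n)=0$ for $k\le n$.

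Thus $\Pi h_k=\max\{h_k,c_k\}$ for some $c_k\le c$, and so $v_k=\max\{\Pi h_k,c\}$. Taking the maximum with $c$ is a contraction. Therefore $\|v_k-v_n\|\le3\varepsilon$ in the window.

**(3) The time average is nearly constant.** Let $u=\frac1N\sum_{k=n-N}^{n-1}v_k$. Then $\|u-v_n\|\le3\varepsilon$. By concavity of $T$,

$$u-Tu\le\frac{v_{n-N}-v_n}{N}.$$

For a median $M$ of $u$, Lemmas 1 and 7 give $\|u-M\|\le3\varepsilon\tau/N\le3\varepsilon$. So $\|v_n-M\|\le6\varepsilon$. Since $\pi(v_n)=0$, we get $|M|\le6\varepsilon$. Hence $V(h_n)=\|v_n\|\le12\varepsilon=3/4$, a contradiction. This proves (8).

Now apply (8) repeatedly, starting from $h-\pi(h)$, and use that $V$ does not increase between blocks. We obtain

$$V\big(T^kh-\pi(h)\big)\le e^{-\frac{q-1}{1024}\lfloor k/n\rfloor}\|h-\pi(h)\|\le2e^{-\eta_0k}\|h-\pi(h)\| .$$

Finally, $\max_if_i\le\max_i(\Pi f)_i\le\bar m^{1/q}V(f)$ whenever $\pi(f)\le0$. $\blacksquare$

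### B.1 Proof for Lemma 7

Charging each pair to its higher endpoint gives

$$\sum_{\{i,j\}}c_{ij}|u_i-u_j|^q\le\|s(u)\|^q . \tag{9}$$

Let $v=u-M$ and $f_\pm=(v_\pm)^{q/2}$. Each of $f_\pm$ is supported on a set of measure at most $1/2$, so $\operatorname{Var}_\pi(f_\pm)\ge\frac12\pi(f_\pm^2)$. Thus

$$\tfrac g2\|v\|^q\le\mathcal E(f_+)+\mathcal E(f_-). \tag{10}$$

Along any pair, the absolute increments of $v_+$ and $v_-$ sum to $|u_i-u_j|$.

For $q\le2$, use $|x^{q/2}-y^{q/2}|^2\le|x-y|^q$ for $x,y\ge0$. With (9), it bounds the right side of (10) by $\|s(u)\|^q$. It also proves the second claim of the lemma.

For $q>2$, the mean value theorem bounds the right side of (10) by

$$\frac{q^2}4\sum_{\{i,j\}}c_{ij}\max\{|v_i|,|v_j|\}^{q-2}(u_i-u_j)^2\le\frac{q^2}4\|v\|^{q-2}\|s(u)\|^2 .$$

The last step uses Hölder's inequality, (9), and $\sum_{\{i,j\}}c_{ij}\max\{|v_i|,|v_j|\}^q\le\|v\|^q$. In both cases the first claim follows. $\blacksquare$

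### B.2 Proof for Lemma 8

A worker may be its own leader. Hence $Th\le yWh+(1-y)h$ for every $y\in[1-\omega,1]$. By monotonicity, $T^kh\le(yW+(1-y)I)^kh$. Averaging over $y$ gives $T^kh\le Q_kh$, where

$$Q_k=\frac1\omega\int_{1-\omega}^1\big(yW+(1-y)I\big)^k\,dy=\sum_{j=0}^kb_{k,j}W^j .$$

By the incomplete beta integral,

$$b_{k,j}=\frac{\Pr[\mathrm{Bin}(k+1,1-\omega)\le j]}{\omega(k+1)},\qquad 0\le j\le k.$$

These coefficients sum to one, and $b_{k+1,j}\le b_{k,j}$ for $j\le k$. So the two coefficient vectors differ in $\ell_1$ norm by $2b_{k+1,k+1}\le2/(\omega(k+2))$. Each $W^j$ is a contraction, which finishes the proof. $\blacksquare$

### B.3 Proof for Lemma 9

The map $c\mapsto\pi(\max\{h,c\})$ is continuous. It equals $\pi(h)\le0$ for very negative $c$ and is nonnegative at $c=0$. So it has a zero.

Let $v=\max\{h,c\}$ at such a zero, and let $\psi(x)=|x|^q$. For $f\in\mathcal K(h)$, convexity and $\pi(f-v)=0$ give

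$$\pi(\psi(f))-\pi(\psi(v))\ge\pi\big((\psi'(v)-\psi'(c))(f-v)\big)\ge0 .$$

The last inequality holds because $v_i>c$ implies $v_i=h_i\le f_i$. Uniqueness follows from strict convexity.

If $h\le h'$, then $\mathcal K(h')\subseteq\mathcal K(h)$, so $V$ is monotone. Finally, $Th\le W\Pi h$. So $W\Pi h\in\mathcal K(Th)$, and $V(Th)\le\|\Pi h\|=V(h)$. $\blacksquare$

## C Proof for Theorem 4

**(1) Bound on $z_k$.** Let $\Phi(z)=T((1-a)z)$. This map is monotone, positively homogeneous and superadditive. Fix $n$ and put

$$u=\sum_{k=0}^n(1-\eta)^{-k}z_k,\qquad v=(1-a)u,\qquad\phi=\eta u+1,\qquad X=\|\phi\|/\delta_q .$$

All $z_k$ are nonnegative, so

$$Tv=\Phi(u)\ge\sum_{k=0}^n(1-\eta)^{-k}z_{k+1}\ge(1-\eta)(u-1)\ge u-\phi .$$

In other words,

$$v-Tv+au\le\phi . \tag{11}$$

By Lemma 1, $\|s(v)\|\le X$.

When $W_{ij}>0$ we have $v_j-v_i\le s(v)_j$. Hence $Tv-v\le(1-\omega)Ws(v)$. Using (11) and $\delta_q\le\omega$,

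$$\|av\|\le\|au\|\le\|\phi\|+(1-\omega)X\le X .$$

We next show that $\|v\|\le3X/\chi$.

For the first choice of $\chi$, let $\bar a=\min\{a,1/C_q\}$ and let $M\ge0$ be a median of $v$. Lemma 7 gives $\|v-M\|\le C_qX$. Therefore

$$M\chi\le\|\bar av\|+\|\bar a(v-M)\|\le2X .$$

Since $\chi\le1/C_q$, we get $\|v\|\le2X/\chi+C_qX\le3X/\chi$.

For the second choice, apply the definition of $\Lambda(a^q)$ to $v^{q/2}$ and use Lemma 7:

$$\chi^q\|v\|^q\le\mathcal E(v^{q/2})+\|av\|^q\le2X^q .$$

In both cases $\chi\le1$. Thus

$$\|u\|\le\|v\|+\|au\|\le\frac{4X}\chi=\frac{\|\eta u+1\|}{2\eta}\le\frac{\|u\|}2+\frac1{2\eta}.$$

So $\|u\|\le1/\eta$. Since $0\le z_n\le(1-\eta)^nu$, the bound on $z_n$ follows.

**(2) Bound on the losses.** Let $e_{k,i}=\mathbb EF(x_{k,i})-F^\circ$.

Under the loss rule, (3), concavity of $T$ and Assumption 3 give $e_{k+1}\le\Phi(e_k)$.

Under the counter rule, break ties in a fixed order. The weight matrix $K_k$ of step 3 is then deterministic, and $K_k((1-a)z_k)=z_{k+1}$. Jensen's inequality gives $e_{k+1}\le K_k((1-a)e_k)$.

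In both cases $e_k\le\Delta z_k$ by induction. Also $\max_iz_{k,i}\le\bar m^{1/q}\|z_k\|$, which gives the stated bound.

**(3) The noise floor.** In the SGD example with the counter rule, write $K=K_k$. Then $x_{k+1,i}$ is the $K$-average of exact gradient steps plus independent centered noise. By smoothness and convexity, conditionally on the past,

$$\mathbb EF(x_{k+1,i})-F^*\le\sum_jK_{ij}(1-a_j)\big(F(x_{k,j})-F^*\big)+\frac{L\sigma^2}2\sum_jK_{ij}^2\gamma_j^2 .$$

Since $K_{ij}\le w$, the last term is at most $\sum_jK_{ij}a_j\cdot wL\gamma\sigma^2/(2\mu)$. So $e_{k+1}\le K_k((1-a)e_k)$ also holds with the smaller value of $F^\circ$. $\blacksquare$

## D Proof for Theorem 5

If $\vartheta<\frac12$, take the cycle on $4J$ vertices and let $S$ be an arc of length $2J$. Then $g\asymp J^{-2}$. Some worker is at distance $J$ from $S$, and it keeps the value $1$ for $J-1$ rounds. This exceeds $g^{-\vartheta}$ for large $J$.

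Otherwise $\vartheta<\theta(\beta)$. Choose integers $B>A\ge1$ with $B\ge3$ such that $t=B/A$ satisfies

$$\varrho:=\frac{(1-\beta)t}{1+\beta t}>t^\vartheta .$$

Layered graphs were also used for lower bounds on steered walks in [14]. Below, constants may depend on $A$, $B$ and $\nu$.

**(1) The graph.** Take layers $V_0,\dots,V_J$ of sizes $n_j=2A^{J-j}B^j$. Join consecutive layers by disjoint copies of $K_{A,B}$. Each vertex of $V_j$ then has $B$ neighbors in $V_{j+1}$, and each vertex of $V_{j+1}$ has $A$ neighbors in $V_j$.

On $V_J$, place a $B$-regular graph whose spectral gap is bounded below by a positive constant. Such graphs exist for all large even sizes, by [19] and Cheeger's inequality.

Let $S$ be a mirror copy of this structure. Join the two copies of $V_0$ by disjoint copies of $K_{A,A}$. The resulting graph is $(A+B)$-regular, and $m/n_0\asymp t^J$.

**(2) The gap.** Testing with the indicator of $S$ gives $g=O(t^{-J})$. Hence $g\to0$ and $\log m=O(J)=O(\log(1/g))$.

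For a lower bound, fix $f$ and let $D=\sum_{\text{edges}}(f_i-f_{i'})^2$. Start at a uniform vertex $i\in V_j$ and take random outward steps to a vertex $i^*\in V_J$. Each edge used is uniform among the edges between its two layers, and there are at least $n_j$ of these. By Cauchy–Schwarz, $n_j\,\mathbb E(f_i-f_{i^*})^2\le JD$.

The vertex $i^*$ is uniform in $V_J$. Let $\bar f$ be the mean of $f$ on $V_J$. The expander gives $n_J\,\mathbb E(f_{i^*}-\bar f)^2=O(D)$. Therefore

$$\sum_{i\in V_j}(f_i-\bar f)^2=O(JD)\qquad\text{for every }j.$$

The same holds in the mirror copy, with its mean $\bar f'$. Averaging over the edges between the two copies of $V_0$ gives $n_0(\bar f-\bar f')^2=O(JD)$. Summing over all layers,

$$\sum_i(f_i-\bar f)^2=O(J^2D+Jt^JD)=O(Jt^JD).$$

Since $\mathcal E(f)=\nu D/((A+B)m)$, we obtain $1/g=O(Jt^J)$. Consequently $g^{-\vartheta}=o(\varrho^J)$.

**(3) A barrier.** Let $\psi=0$ on $S$, and let $\psi=\psi_j:=1-\varrho^{-j-1}$ on $V_j$. Put $\psi_{-1}=0$. On $V_j$ with $j<J$,

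$$T\psi-\psi=c_+(\psi_{j+1}-\psi_j)-c_-(\psi_j-\psi_{j-1}),$$

where

$$c_+=\frac{(1-\omega)\nu t}{1+t},\qquad c_-=\omega+\frac{(1-\omega)\nu}{1+t}.$$

This expression vanishes because $c_+/c_-=\varrho$. On $V_J$ only the second term is present, and it is at least $-\varrho^{-J}$. On $S$ we have $T\psi\ge0=\psi$. So $T\psi\ge\psi-\varrho^{-J}$ everywhere.

All models remain nonnegative. For any choice of leaders, $x_{k+1}\ge Tx_{k+\frac12}$. The local steps change only workers in $S$, where $\psi=0$. By induction, $x_k\ge\psi-k\varrho^{-J}$.

On $V_J$ this gives $x_{k,i}\ge1-(k+1)\varrho^{-J}$. The right side is $1-o(1)$ for $k\le g^{-\vartheta}$, so the theorem holds for all large $J$. $\blacksquare$

## E Proof for Corollary 6

**(a)** Take $a=\mathbf 1_S$ and write $H=H(S)\ge1$. By dynamic programming, $z_{k,i}$ is the least probability that the walk from $i$ avoids $S$ at times $1,\dots,k$.

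Let $W'$ be the restriction of $W$ to $S^c$. The largest row sum of the nonnegative matrix $(I-W')^{-1}$ is $H$. So $\|f\|_2^2\le H\,\mathcal E(f)$ for every $f$ that vanishes on $S$.

For general $f$, we have $\mathcal E(f\mathbf 1_{S^c})\le2\mathcal E(f)+4\pi(af^2)$. Hence $\|f\|_2^2\le5H(\mathcal E(f)+\pi(af^2))$, that is, $\Lambda(a)\ge1/(5H)$.

Theorem 4 now gives $\eta\ge\delta_q(5H)^{-1/q}/8$. From any start, the walk can be made to hit $S$ within $\lceil\eta^{-1}\log(2\bar m/\eta)\rceil$ steps with probability at least $1/2$. Repeating proves the bound.

The optimal expected hitting times $u$ satisfy $u=1+Tu$ outside $S$. So $\min_{\mathcal N_i}u<u_i$ there, and an optimal controller never chooses the current vertex.

**(b)** Fix the start $i$. The laws $\lambda$ that randomized controllers can reach at time $k$ form a compact convex set, and $\min_\lambda\lambda(h)=(T^kh)_i$. By the minimax theorem and Theorem 2,

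$$\min_\lambda\|\lambda-\pi\|_{\rm TV}=\max_{h\in[0,1]^m}\big((T^kh)_i-\pi(h)\big)\le2\bar m\,e^{-\eta_0k}.$$

**Optimality.** Consider the graphs of Theorem 5, with leaders chosen by the loss rule. When the workers in $S$ jump to the minimizer, the models equal $z_k$. So from a suitable start, every controller avoids $S$ for $\lfloor g^{-\vartheta}\rfloor$ steps with probability at least $0.9$. In particular, the walk stays at total variation distance at least $0.4$ from $\pi$ during that time.

On the other hand, $\pi(S)=\frac12$ implies that $W'$ has spectral radius at most $1-g/2$. Hence $H(S)=O(g^{-1}\log m)$. Since $\log m=O(\log(1/g))$, neither exponent can be lowered. $\blacksquare$
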